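\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cX}{\mathcal X}
\DeclareMathOperator{\ldim}{ldim}
\DeclareMathOperator{\LR}{LR}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\SOA}{SOA}

\title{Optimal List Replicability Requires Doubling the Littlestone Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

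\begin{document}
\maketitle

\begin{abstract}
Blondal, Hatami, Lalov and Tretiak proved that every class of Littlestone dimension $d$ has a list replicable learner with list size $2^{O(d\log d)}$, against a lower bound of $2^{\Omega(d)}$. We show that whether the logarithm is needed depends on the Littlestone dimension of the class of hypotheses that the learner may output, with a sharp threshold at $2d$.

For every constant $c<2$ we construct finite classes of dimension at most $d$ on which every learner whose outputs have dimension at most $cd$ needs list size
\[
2^{\Omega(d\log d)}.
\]
The learner of Blondal et al.\ can keep its outputs within dimension $d$, so their bound is optimal throughout this range, up to the constant in the exponent. The constant $2$ is best possible: for every $c>2$, outputs of dimension at most $cd$ allow list size $2^{O(d)}$.
\end{abstract}

\section{Introduction}

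A learner is \emph{list replicable} if, for each distribution, its output lies with high probability in a short list of accurate hypotheses \cite{CMY,DPVV}. The least list size that can be achieved for a class $\cH$ at every accuracy is denoted $\LR(\cH)$. Let $d$ be the Littlestone dimension of $\cH$. Blondal, Hatami, Lalov and Tretiak \cite{BHLT} recently proved $\LR(\cH)\le(d+2)^d$, improving the doubly exponential bound of \cite{BLM}. The best known lower bound is $2^{\Omega(d)}$ \cite{CCMY}.

Any bound in terms of $d$ needs hypotheses from outside $\cH$. Singletons have dimension one, yet their proper learners need arbitrarily long lists \cite{CMY}. The method of \cite{BHLT} adds hypotheses economically. Each step of its induction passes to an auxiliary class of smaller dimension, and all these classes together still have dimension at most $d$ (Proposition~\ref{prop:same}).

We ask how far the bound of \cite{BHLT} can be improved by using a richer supply of hypotheses. Let $L(d,k)$ be the worst-case list size for classes of Littlestone dimension at most $d$, when the learner may choose any output class of Littlestone dimension at most $k$. The order of $\log L(d,k)$ does not change until $k$ approaches $2d$, and then it drops to the least possible value.

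\begin{theorem}[Summary of Section~\ref{sec:results}]\label{thm:summary}
For each fixed $c$, as $d\to\infty$,
\[
\log L(d,cd)=
\begin{cases}
\Theta(d\log d)&\text{if }1\le c<2,\\
\Theta(d)&\text{if }c>2.
\end{cases}
\]
\end{theorem}

The main contribution is the lower bound for $c<2$. It holds for randomized learners with any number of samples. It starts from a class whose Littlestone dimension nearly doubles when at most one label of each concept is changed. A Ramsey construction then joins copies of this class so that every learner with short lists must output all the changed concepts on some copy.

The upper bound for $c>2$ shows that the construction is asymptotically optimal. It gives $\LR(\cH)\le 2^{O(d)}$, so the lower bound cannot hold without a restriction on the outputs.

\subsection{Related work}

\paragraph{List size.}
Since \cite{BHLT}, Zhang \cite{Zhang} has obtained better bounds for finite classes with $d\le3$, as well as the incomparable bound $O(\log|\cH|\log|\cX|)$ on a finite domain $\cX$. Lower bounds for a prescribed output class appear in \cite{CMY,Zhang}, for singletons and their variants. The last step of our proof is an argument of that kind. Our task is to defeat every output class of a given dimension with one class $\cH$.

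\paragraph{Enlarging a Littlestone class.}
Chase and Freitag \cite{CF} observed that adding all hypotheses that agree with $\cH$ on every $d+1$ points preserves the dimension. The private learners of \cite{GGKM,MY} also use enlargements that preserve it. Malliaris, Medrano Mart\'in del Campo and Moran \cite{MMM} study when closing a class under overwhelming majorities changes its dimension. Our lower bound shows that no enlargement that preserves the dimension can yield list size $2^{o(d\log d)}$ in general.

\paragraph{Techniques.}
The potential in Lemma~\ref{lem:gadget} adapts the idea of a backspace symbol from coding with feedback \cite{ADL}. Lemma~\ref{lem:ramsey} is in the style of the amalgamations of Ne\v set\v ril and R\"odl \cite{NR}. The upper bound uses the transfer lemma of \cite{BHLT}. Its levels are a version of the rank of Moran and Yan \cite{MY}, made tolerant to errors by exponential weights \cite{LW,BPS}, and its selection rule refines the extraction of good sets in \cite{MM}.

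\subsection{Paper organization}
Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:results} states the results, and Section~\ref{sec:overview} explains the ideas. Sections~\ref{sec:lower} and~\ref{sec:upper} contain the proofs.

\subsection{AI methodology}
The proofs and the text were produced by an AI system. They have not been refereed or formally verified.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Learning with a given output class.}
Domains $\cX$ are countable and hypotheses are maps $\cX\to\{\pm1\}$. For a distribution $D$ on $\cX\times\{\pm1\}$, put $\loss_D(h)=\Pr_{(x,y)\sim D}[h(x)\ne y]$. The distribution is \emph{realizable} by $\cH$ if the infimum of this loss over $\cH$ is zero.

\begin{definition}
For classes $\cH,\cO\subseteq\{\pm1\}^\cX$, let $\LR(\cH;\cO)$ be the least $L\ge1$ with the following property, or $\infty$ if there is none. For all $\eps,\delta\in(0,1)$ there are a sample size $m$ and a randomized rule $\cA$ with values in $\cO$ such that every $D$ realizable by $\cH$ has a list $\Lambda_D$ of at most $L$ hypotheses, each of loss at most $\eps$, with
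\[
\Pr_{S\sim D^m}[\cA(S)\in\Lambda_D]\ge1-\delta.
\]
\end{definition}

Thus $\LR(\cH)=\LR(\cH;\{\pm1\}^\cX)$ and
\[
L(d,k)=\sup_{\ldim(\cH)\le d}\ \min_{\ldim(\cO)\le k}\LR(\cH;\cO).
\]

\paragraph{Littlestone dimension.}
A \emph{mistake tree} is a complete binary tree with a point at each internal node and the labels $\pm1$ on the two edges below it. A class \emph{shatters} the tree if it realizes every root-to-leaf path. The dimension $\ldim(\cH)$ is the greatest depth of a shattered tree, with $\ldim(\varnothing)=-1$. If a deterministic online learner makes at most $M$ mistakes on every sequence labeled by a member of $\cH$, then $\ldim(\cH)\le M$ \cite{Lit}.

We write $\cH|_S$ for the concepts consistent with a sample $S$. The hypothesis $\SOA_\cG$ gives $x$ the label $y$ that maximizes $\ldim(\cG|_{(x,y)})$, with ties going to $+1$. The other label leaves a class of dimension less than $\ldim(\cG)$.

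\paragraph{Tools.}
We use three results from the literature.

\begin{lemma}[{Transfer lemma \cite[Lemma 5.1]{BHLT}}]\label{lem:transfer}
Let $\cH,\widetilde\cH\subseteq\cO$, where $\cH$ has finite VC dimension, let $N\ge 1$ be an integer, and let $C\ge1$. Suppose that for every finitely supported distribution $\mu$ on $\cH$, one of the following holds:
\begin{enumerate}[label=(\roman*),nosep]
\item some hypothesis has $\mu$-mass at least $1/N$;
\item some $f\in\widetilde\cH$ satisfies $\loss_D(f)\le C\max_{h\in\supp\mu}\loss_D(h)$ for all $D$.
\end{enumerate}
Then $\LR(\cH;\cO)\le N+\LR(\widetilde\cH;\cO)$.
\end{lemma}

The statement in \cite{BHLT} does not mention $\cO$. The learner in its proof returns either a member of $\cH$ or the output of the learner for $\widetilde\cH$, which gives the form above.

\begin{lemma}[Experts \cite{BPS}]\label{lem:experts}
If $\ldim(\cH)\le d$, then for every $n$ there is a set of at most $\sum_{i\le d}\binom ni$ maps $E$ from sequences of points to labels with the following property. For all $h\in\cH$ and $x_1,\dots,x_n$, one of the maps satisfies $E(x_1,\dots,x_t)=h(x_t)$ for all $t\le n$.
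\end{lemma}

A \emph{combinatorial line} is a map $\ell:A\to A^M$ in which each coordinate is constant or the identity, and at least one is the identity. When $|A|\ge2$, distinct lines share at most one point.

\begin{lemma}[Hales--Jewett \cite{HJ}]\label{lem:HJ}
For every finite set $A$ and every $r$ there is an $M$ such that every $r$-coloring of $A^M$ has a monochromatic combinatorial line.
\end{lemma}

\section{Main results}\label{sec:results}

\begin{theorem}\label{thm:lower}
Let $b\ge2$ and $d\ge4b+5$ be integers. There is a class $\cH$ on a finite domain with $\ldim(\cH)\le d$ such that every class $\cO$ on that domain satisfies
\[
\ldim(\cO)\ge 2d-7b-8\qquad\text{or}\qquad \LR(\cH;\cO)\ge b^b-1.
\]
\end{theorem}

In particular, list size $2^{O(d)}$ requires outputs of dimension $2d-O(d/\log d)$ in the worst case. Slightly more than $2d$ is enough.

\begin{theorem}\label{thm:upper}
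Let $\ldim(\cH)\le d$, let $n>2d$ be an integer, and put $\tau=1-2d/n$. There is a class $\cO\supseteq\cH$ with
\[
\ldim(\cO)<n\qquad\text{and}\qquad\LR(\cH;\cO)\le(2/\tau)^{O(n)}.
\]
\end{theorem}

The remaining ingredient is an observation about the learner of \cite{BHLT}.

\begin{proposition}\label{prop:same}
If $\ldim(\cH)\le d$, then $\LR(\cH;\cO)\le(d+2)^d$ for some class $\cO$ with $\ldim(\cO)\le d$.
\end{proposition}

These results imply Theorem~\ref{thm:summary}. For $1\le c<2$, use Proposition~\ref{prop:same}, and Theorem~\ref{thm:lower} with $b=\lfloor(2-c)d/8\rfloor$. For $c>2$, use Theorem~\ref{thm:upper} with $n=\lfloor cd\rfloor+1$, and the lower bound $2^{\Omega(d)}$ of \cite{CCMY}, which holds for arbitrary outputs.

\begin{remark}
Like the bound of \cite{BHLT}, these results concern list sizes that work at every accuracy. The proof of Theorem~\ref{thm:lower} uses a single small pair $(\eps,\delta)$, so it also applies if $\cO$ may depend on $\eps$ and $\delta$. We do not determine what happens at $c=2$.
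\end{remark}

\section{Technical overview}\label{sec:overview}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Consider the indicators of root-to-leaf paths in a $b$-ary tree of depth $b$. They obey the rule that a positive node has a positive child. A learner whose outputs obey this rule faces the problem of properly learning singletons on $b^b$ points, and needs lists of about that size. We want to make breaking the rule expensive.

To do so we build a mistake tree of depth $T\approx2d$, called a gadget. On roughly half of its paths we designate $b+1$ checkpoints, which play the roles of a node and its children and whose labels break the rule. The class realizes each such path only after one checkpoint is flipped, and it realizes the other paths exactly. An adversary can hide a flip by never asking about it. We therefore define the checkpoints through a stack, so that an online learner can erase a skipped checkpoint at the cost of one mistake. This keeps the dimension near $T/2$.

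An output class of dimension less than $T$ must omit a rule-breaking path from each gadget, but it can choose which one. We join many gadgets so that, whatever the choices, some of the omitted paths fit together into a full $b$-ary tree of rules. The overlaps are sparse enough to add only $O(b)$ to the dimension.

\paragraph{Proof of Theorem~\ref{thm:upper}.}
The induction of \cite{BHLT} loses a factor of about $d$ in mass for each drop in dimension. This pays for a subclass that remains large after agreeing exactly with its SOA hypothesis on $d$ points. We allow a subclass of dimension $k$ to disagree on a small multiple of $k$ points, and charge these errors to the $k$ levels that it contributes. The loss at dimension $k$ becomes $O(n/k)$, and the product of these losses is $2^{O(n)}$. The errors are affordable once $\sum_{i\le d}\binom ni$ is exponentially smaller than $2^n$, which is where the condition $n>2d$ enters.

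\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Throughout this section $T=2d-7b-8$, so $T>b$.

\subsection{The gadget}

Let $V$ be the set of words over $\{\pm1\}$ of length less than $T$. The \emph{height} $\sigma(w)$ of a word is the sum of its letters. For $0\le r<\sigma(w)$, the \emph{checkpoint} $e_r(w)$ is the longest prefix of $w$ of height $r$. It is followed in $w$ by the letter $+1$. A word $\pi$ of length $T$ is \emph{high} if $\sigma(\pi)>b$, and \emph{low} otherwise. Let $\Pi$ be the set of high words.

For a word $\pi$ of length $T$, define $c_\pi:V\to\{\pm1\}$ by
\[
c_\pi(v)=\begin{cases}
\text{the letter following $v$ in $\pi$}&\text{if $v$ is a prefix of $\pi$},\\
\text{the last letter of $v$}&\text{otherwise}.
\end{cases}
\]
For $\pi\in\Pi$ and $0\le r\le b$, obtain $c_\pi^r$ from $c_\pi$ by changing the value at $e_r(\pi)$ to $-1$. Put
\[
\cC=\{c_\pi:\pi\text{ low}\}\cup\{c_\pi^r:\pi\in\Pi,\ 0\le r\le b\}.
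\]
The functions $c_\pi$, taken over all $\pi$, shatter a tree of depth $T$. The flips nearly halve the dimension.

\begin{lemma}\label{lem:gadget}
$\ldim(\cC)\le (T+3b)/2+1$.
\end{lemma}

\begin{proof}
We give an online learner. Its state is a word $w$, initially empty, some of whose proper prefixes are marked. Call $r\in\{0,\dots,b\}$ \emph{unverified} if $r<\sigma(w)$ and $e_r(w)$ is unmarked. Define a potential by
\[
\Phi=\begin{cases}
|w|+\sigma(w)&\text{if nothing is unverified},\\
|w|+2r-\sigma(w)&\text{if $r$ is the least unverified value}.
\end{cases}
\]
The \emph{preferred letter} is $+1$ in the first case and $-1$ in the second.

Appending $+1$ to $w$ makes $w$ the checkpoint of height $\sigma(w)$, if that height is nonnegative. Appending $-1$ deletes the checkpoint of height $\sigma(w)-1$, if there is one. The other checkpoints stay the same. This gives three facts.
\begin{enumerate}[label=(\alph*),nosep]
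\item Appending any letter, with or without marking $w$, raises $\Phi$ by $0$ or $2$.
\item Marking $w$ and appending the preferred letter raises $\Phi$ by $2$.
\item Appending two opposite letters, and marking the word obtained after the first, raises $\Phi$ by at least $2$.
\end{enumerate}
For (c), note that the height is unchanged and the length grows by $2$. The pair $(+1,-1)$ preserves all checkpoints, and the pair $(-1,+1)$ at most replaces the top checkpoint by a marked one.

\emph{The learner.} At the point $w$ it predicts the opposite of the preferred letter. At a proper prefix of $w$ it predicts the next letter of $w$. At any other point $v$ it predicts the last letter of $v$. Suppose it errs at a point $v$ that has $w$ as a prefix, and the true label is $y$. Then it marks $v$ and replaces $w$ by $vy$. We call this an \emph{extension}. Each extension raises $\Phi$ by at least $2$, by (b) if $v=w$, and by (a) and (c) otherwise. Other mistakes are treated below.

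\emph{Low targets.} Let the target be $c_\pi$ with $\pi$ low. A point whose label differs from its last letter is a prefix of $\pi$. By induction, $w$ is always a prefix of $\pi$ and every mistake is an extension. Completing $w$ to $\pi$ without new marks does not decrease $\Phi$, and gives $\Phi\le T+\sigma(\pi)\le T+b$. Hence there are at most $(T+b)/2$ mistakes.

\emph{Flipped targets.} Let the target be $c_\pi^r$, and put $e=e_r(\pi)$. As long as no mistake is made at $e$, the same induction applies and $e$ stays unmarked. After completing $w$ to $\pi$, the value $r$ is unverified, so $\Phi\le T+2r-\sigma(\pi)\le T+b$. Such a run also has at most $(T+b)/2$ mistakes.

Now consider the first mistake at $e$. At that moment $e$ and $w$ are both prefixes of $\pi$. If $e$ is a proper prefix of $w$, this is the first mistake that is not an extension.

Otherwise $w$ becomes $e$ followed by $-1$, a word of height $r-1$ that is not a prefix of $\pi$. The target labels this word and all its continuations by their last letters. So a further extension can occur only at $w$ itself, and it appends $-1$. It requires the preferred letter to be $-1$, and hence $\sigma(w)\ge1$. There are therefore at most $b-1$ further extensions. The proper prefixes of $w$ are now predicted correctly. Thus the first mistake that is not an extension, if it occurs, is at a prefix of $\pi$ longer than $e$.

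In both cases, if $v$ is the point of the first mistake that is not an extension, then $e$ is the longest common prefix of $v$ and $w$. The learner responds to such a mistake by computing $e$, returning to its state just before the mistake at $e$, and predicting $-1$ at $e$ from then on. This discards at most $b+1$ mistakes. The remaining ones form a run with no mistake at $e$, so the total is at most $(T+b)/2+b+1$.
\end{proof}

We now fix signs. For $c:V\to\{\pm1\}$, let $\bar c(v)=c(v)$ if $\sigma(v)=0$, and $\bar c(v)=-c(v)$ otherwise. The class $\bar\cC=\{\bar c:c\in\cC\}$ has the same mistake bound. On the checkpoints $e_0,\dots,e_b$ of a high word $\pi$:
\begin{itemize}[nosep]
\item $\bar c_\pi$ is positive only at $e_0$;
\item $\bar c_\pi^{\,0}$ is positive nowhere;
\item $\bar c_\pi^{\,r}$, for $r\ge1$, is positive exactly at $e_0$ and $e_r$.
\end{itemize}

\subsection{Joining gadgets}

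A \emph{gadget} in a set $X$ is an injection $g:V\to X$. Its support is $g(V)$.

\begin{definition}
A \emph{frame} of depth $0$ is a point, which is also its root. A frame of depth $j+1$ consists of a gadget $g$, a high word $\pi$ paired with $g$, and frames $F_1,\dots,F_b$ of depth $j$ with disjoint supports. We require that $F_r$ has root $g(e_r(\pi))$ and meets $g(V)$ only there. The root of the new frame is $g(e_0(\pi))$, and its support is the union of the supports of $g,F_1,\dots,F_b$.

The \emph{parts} of this frame are the frame itself, the gadget $g$, and the parts of $F_1,\dots,F_b$. A gadget or a frame of depth $0$ has only itself as a part.
\end{definition}

Let $\chi$ assign a high word to each gadget. A frame \emph{follows} $\chi$ if each of its gadgets $g$ is paired with $\chi(g)$.

\begin{lemma}\label{lem:ramsey}
For every $j\ge0$ there are a finite set $X_j$ and a family $\cF_j$ of frames of depth $j$ in $X_j$ such that:
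\begin{enumerate}[label=(\roman*),nosep]
\item for every $\chi$, some frame in $\cF_j$ follows $\chi$;
\item if $A$ and $B$ are parts of frames in $\cF_j$ whose supports share at least two points, then the intersection of their supports is the support of a common part of $A$ and $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j=0$ take one point. Given $X_j$ and $\cF_j$, put $m=|\Pi||X_j|$ and $Y=X_j^m$. Place a copy of $\cF_j$ on each axis-parallel line of $Y$. We index these lines by their direction and fixed coordinates, so there are $m|X_j|^{m-1}=|\Pi||Y|$ of them. Any two share at most one point.

A \emph{fan} is a family $\varphi=(\varphi_\pi)_{\pi\in\Pi}$ of these frames, taken from distinct lines and having a common root $y_\varphi$. Let $Q$ be the finite set of fans. For any $\chi$, every line carries a frame that follows $\chi$. Some point of $Y$ is the root of at least $|\Pi|$ of them, so there is a fan all of whose frames follow $\chi$.

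By Lemma~\ref{lem:HJ}, choose $M$ so that every $|Q|$-coloring of $I=(Q\times V)^M$ has a monochromatic combinatorial line. Put $X_{j+1}=I\times Y$, and call the sets $\{i\}\times Y$ \emph{layers}. For each combinatorial line $\ell$ and each fan $\varphi$, define a new gadget by
\[
g_{\ell,\varphi}(v)=\bigl(\ell(\varphi,v),\,y_\varphi\bigr).
\]
A new gadget has at most one point in each layer, and two new gadgets meet at most one common layer. For each $\pi\in\Pi$, form a new frame from $g_{\ell,\varphi}$ and $\pi$ by taking $F_r$ to be the copy of $\varphi_\pi$ in layer $\ell(\varphi,e_r(\pi))$. Let $\cF_{j+1}$ consist of all the new frames.

For (i), color each $i\in I$ by a fan whose frames all follow $\chi$ in layer $i$. Let $\ell$ be a line of constant color $\varphi$. The frame formed from $g_{\ell,\varphi}$ and $\chi(g_{\ell,\varphi})$ follows $\chi$.

For (ii), call a part \emph{old} if it is neither a new gadget nor a new frame. Each old part lies on one axis-parallel line of one layer. First suppose that $A$ and $B$ are new and are built on the same gadget $g$. The claim is clear if $A=B$ or if one of them is $g$. Otherwise they are frames with different words. Within any layer they lie on distinct lines through the point of $g$, so their intersection is $g(V)$.

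In all other cases $A$ and $B$ meet only one common layer. Each has at least two points there, so its intersection with that layer is the support of one of its old parts. These two old parts share two points and hence lie on the same line. The induction hypothesis applies to them.
\end{proof}

\subsection{The class and its dimension}

Let $\cX=X_b$. From now on, gadgets and parts are those of frames in $\cF_b$.

The roots of a frame $F$ and of all its subframes are its \emph{joints}. They form a complete $b$-ary tree. The joints in a gadget $g$ of $F$ with word $\pi$ are exactly $g(e_0(\pi)),\dots,g(e_b(\pi))$, and every other point of $g(V)$ lies in no other gadget of $F$. Define $h_F$ to be $\bar c_\pi(v)$ at each such other point $g(v)$, and $-1$ at the joints and outside the support of $F$.

The class $\cH$ has two kinds of concepts.
\begin{itemize}[nosep]
\item For each gadget $g$ and low word $\pi$, it contains the concept that equals $\bar c_\pi(v)$ at $g(v)$ and $-1$ outside $g(V)$.
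\item For each $F\in\cF_b$ and each leaf $z$ of its tree of joints, it contains the concept $h_{F,z}$. This is $h_F$ with the $b+1$ joints from the root to $z$ changed to $+1$.
\end{itemize}
On a gadget of $F$ with word $\pi$, the concept $h_{F,z}$ equals $\bar c_\pi^{\,r}$ for some $0\le r\le b$.

\begin{lemma}\label{lem:dimension}
$\ldim(\cH)\le d$.
\end{lemma}

\begin{proof}
We again give an online learner. Let $B$ be the gadget or frame that defines the target. Its support contains all positive points. The learner stores the set $P$ of positive points on which it has erred. While $|P|\le1$ it predicts $+1$ exactly on $P$, which costs at most two mistakes.

Afterwards it chooses a part $Z$ whose support contains $P$ and which has no proper part with that property. By Lemma~\ref{lem:ramsey}(ii), $Z$ is a part of every part whose support contains $P$. So $Z$ is unique, it is a part of $B$, and each value of $Z$ is a part of the next. In particular $Z$ changes at most $b$ times, and only its first value can be a gadget.

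Outside $Z$ the learner predicts $-1$. A mistake there changes $Z$, so there are at most $b$ of these. If $Z$ is a gadget, the target restricts to a member of $\bar\cC$ on $Z$, and the learner uses Lemma~\ref{lem:gadget} there. If $Z$ is a frame, the learner predicts $+1$ on $P$ and follows $h_Z$ on the rest of $Z$. It can then err inside $Z$ only at the $b+1$ positive joints of the target, once each. The total number of mistakes is at most
\[
2+b+\Bigl(\frac{T+3b}{2}+1\Bigr)+(b+1)=\frac{T+7b}{2}+4=d.\qedhere
\]
\end{proof}

\subsection{Finishing the proof}

Suppose that $\ldim(\cO)<T$ and that $L=\LR(\cH;\cO)$ is finite. Fix a learner $\cA$ with list size $L$, for some $\eps<1/(2|\cX|)$ and $\delta<1/(L+1)$, and let $m$ be its sample size. Under the uniform distribution on $\cX$ labeled by $h\in\cH$, only $h$ has loss at most $\eps$. Hence $\cH\subseteq\cO$.

For each gadget $g$, the labelings $g(v)\mapsto\bar c_\pi(v)$, over all words $\pi$ of length $T$, shatter a tree of depth $T$. So one of them is not the restriction of any member of $\cO$. Its word is high, because $\cH$ realizes the low ones. Call this word $\chi(g)$, and extend $\chi$ arbitrarily to the other injections $V\to\cX$. By Lemma~\ref{lem:ramsey}(i), some $F\in\cF_b$ follows $\chi$.

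Let $U$ consist of the root of $F$ and all points of its support that are not joints. The concepts $h_{F,z}$ all give $U$ the same labels. We claim that
\begin{equation}\label{eq:leaf}
\text{every $f\in\cO$ with these labels on $U$ is positive at some leaf of $F$.}
\end{equation}
Indeed, $f$ is positive at the root. If it were positive at an internal joint and negative at all its children, it would equal $\bar c_{\chi(g)}$ on the corresponding gadget $g$, contrary to the choice of $\chi$. So we can descend through positive joints to a leaf.

Let $N=b^b$. Let $\Sigma$ be the set of probability vectors on the $N$ leaves that have a zero coordinate. It is a sphere of dimension $N-2$. For $p\in\Sigma$, let $D_p$ spread mass $1/2$ uniformly over $U$ with the common labels, and put mass $p_z/2$ on $(z,-1)$ for each leaf $z$. If $p_z=0$, then $h_{F,z}$ realizes $D_p$. Define the continuous functions
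\[
\lambda_f(p)=\max\Bigl\{0,\ \Pr_{S\sim D_p^m}[\cA(S)=f]-\frac1{L+1}\Bigr\}\qquad(f\in\cO).
\]
At each $p$ at most $L$ of them are positive. At least one is positive, because $(1-\delta)/L>1/(L+1)$.

If $\lambda_f(p)>0$, then $f$ is output with probability greater than $\delta$, so it is in the list and has loss at most $\eps$. It is therefore correct on all of $U$. By \eqref{eq:leaf} we can fix a leaf $z(f)$, depending only on $f$, at which $f$ is positive. The bound on the loss gives $p_{z(f)}\le2\eps<1/N$. Set
\[
\psi(p)=\frac{\sum_f\lambda_f(p)\,\mathbf 1_{z(f)}}{\sum_f\lambda_f(p)},
\]
where $\mathbf 1_z$ is the point mass at $z$. The vector $\psi(p)$ has at most $L$ nonzero coordinates. It vanishes at a largest coordinate of $p$, so $\psi(p)\ne p$.

If $L\le N-2$, then $\psi$ is a continuous map $\Sigma\to\Sigma$ that misses the interior of a facet. The complement of that interior is a closed ball that $\psi$ maps into itself, and Brouwer's theorem gives a fixed point. This contradiction shows that $L\ge b^b-1$. Together with Lemma~\ref{lem:dimension}, it proves Theorem~\ref{thm:lower}.\qed

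\section{Proofs of Theorem~\ref{thm:upper} and Proposition~\ref{prop:same}}\label{sec:upper}

\subsection{The output class}

Set
\[
\beta=\frac{\tau^2}{8},\qquad a=\frac2{1+\beta},\qquad q=\frac2{(1+\beta)^2},\qquad K=\frac{4n}{\beta^2}.
\]
Since $\frac{\beta^2}{2}\ln\frac1\beta\le\frac\beta2\le\ln(1+\beta)$, we have
\begin{equation}\label{eq:parameters}
a\,\beta^{2n/K}\ge q.
\end{equation}
Take the experts of Lemma~\ref{lem:experts}. For a labeled sequence $S=((x_t,y_t))_t$ of length at most $n$, define
\[
W(S)=\sum_E\beta^{\,|\{t\,:\,E(x_1,\dots,x_t)\ne y_t\}|}.
\]
This weight has the following properties.
\begin{enumerate}[label=(W\arabic*)]
\item If $S$ is labeled by a member of $\cH$, then $W(S)\ge1$. By Hoeffding's inequality, $W(\varnothing)\le2^ne^{-\tau^2n/2}<q^n$.
\item Changing one label changes $W$ by a factor of at most $1/\beta$.
\item Every mistake tree of depth at most $n-|S|$ has a path $P$ whose initial segments $P_t$ satisfy $W(S\circ P_t)\le a^{-t}W(S)$, where $\circ$ denotes concatenation.
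\end{enumerate}
For (W3), the weights obtained from the two labels of a new point sum to $(1+\beta)$ times the current weight. Follow the smaller one at each step.

For $0\le j<n$, let $\cO_j$ be the set of hypotheses $f$ such that $W(S)\ge q^j$ for every sequence $S$ of length at most $n-j$ labeled by $f$. Put $\cO_{\ge j}=\bigcup_{j\le i<n}\cO_i$ and $\cO=\cO_{\ge0}$. By (W1), $\cH\subseteq\cO_0$.

\begin{lemma}\label{lem:levels}
We have $\ldim(\cO)<n$, and $\ldim(\cO_j)<n-j$ for each $j$.
\end{lemma}

\begin{proof}
In a tree of depth at most $n$, take the path $P$ from (W3) with $S=\varnothing$. If its length is at least $n-j$, then $W(P_{n-j})<a^{-(n-j)}q^n\le q^j$. So no member of $\cO_j$ realizes $P$. Apply this to trees of depth $n-j$ and of depth $n$.
\end{proof}

\subsection{Selecting a hypothesis}

\begin{lemma}\label{lem:select}
Let $N=n\lceil K^n/n!\rceil$, and let $\mu$ be a finitely supported distribution on $\cO_{\ge j}$. Either some hypothesis has mass at least $1/N$, or some $f\in\cO_{\ge j+1}$ satisfies $\loss_D(f)\le2\max_{h\in\supp\mu}\loss_D(h)$ for all $D$.
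\end{lemma}

\begin{proof}
Choose $i\ge j$ with $\mu(\cO_i)\ge1/n$. Among the nonempty sets $\cG\subseteq\cO_i\cap\supp\mu$, choose one that maximizes
\[
\mu(\cG)\,\frac{k!}{K^k},\qquad\text{where }k=\ldim(\cG).
\]
The factor $k!/K^k$ decreases from $1$ as $k$ runs from $0$ to $n$. Comparison with $\cO_i\cap\supp\mu$ therefore gives $\mu(\cG)\ge1/N$. If $k=0$, then $\cG$ is a single hypothesis and we are done.

Suppose $k\ge1$, and let $\nu=\mu(\cdot\mid\cG)$ and $f=\SOA_\cG$. By maximality,
\begin{equation}\label{eq:small}
\nu(\cG')\le k/K<1/2\qquad\text{whenever }\cG'\subseteq\cG\text{ and }\ldim(\cG')<k.
\end{equation}
In particular, at each point the members of $\cG$ that disagree with $f$ have $\nu$-mass at most $k/K$. Whenever $f$ errs, at least half of the $\nu$-mass errs too, which gives the bound on the loss.

Lemma~\ref{lem:levels} gives $i+k<n$. We show that $f\in\cO_{i+k}$. Let $S$ be labeled by $f$ and have length at most $n-i-k$. By Markov's inequality, the members of $\cG$ with at most $2nk/K$ errors on $S$ have $\nu$-mass at least $1/2$. By \eqref{eq:small}, they shatter a tree of depth $k$. Take the path $P$ from (W3) in this tree, and one of these members $h$ that realizes it. The sequence $S\circ P$ has length at most $n-i$, and differs in at most $2nk/K$ labels from a sequence labeled by $h\in\cO_i$. By (W2) and \eqref{eq:parameters},
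\[
W(S)\ge a^k\,W(S\circ P)\ge a^k\beta^{2nk/K}q^i\ge q^{i+k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Each $\cO_{\ge j}$ has finite Littlestone dimension, and hence finite VC dimension. Lemmas~\ref{lem:transfer} and~\ref{lem:select} give $\LR(\cO_{\ge j};\cO)\le N+\LR(\cO_{\ge j+1};\cO)$. Since $\cO_{\ge n}$ is empty,
\[
\LR(\cH;\cO)\le\LR(\cO_{\ge0};\cO)\le nN+1.
\]
Finally, $K^n/n!\le(eK/n)^n=(256e/\tau^4)^n$.
\end{proof}

\subsection{Keeping the dimension unchanged}

\begin{proof}[Proof of Proposition~\ref{prop:same}]
A class $\cG$ is \emph{$k$-irreducible} if restricting it by at most $k$ examples labeled by $\SOA_\cG$ preserves its dimension. Put $\cH_0=\cH$. For $0\le j<d$, let $\cH_{j+1}$ consist of the hypotheses $\SOA_\cG$ for all $(d-j)$-irreducible $\cG\subseteq\cH_j$ of positive dimension. Then $\ldim(\cH_j)\le d-j$ by \cite[Lemma 5.5]{BHLT}. The proof of \cite[Theorem 3.1]{BHLT}, run with these upper bounds on the dimensions, applies the transfer lemma along this sequence. It gives $\LR(\cH;\cO)\le(d+2)^d$ for $\cO=\bigcup_j\cH_j$.

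It remains to bound $\ldim(\cO)$, which we do with the rank conditions of \cite{MY}. We claim that $\ldim(\cH|_S)\ge j$ whenever $S$ has length at most $d+1-j$ and is labeled by a member of $\cH_j$. This is clear for $j=0$. If $S$ has length at most $d-j$ and is labeled by a member of $\cH_{j+1}$, irreducibility gives two members of $\cH_j$ that agree with $S$ and differ at some point $x$. By induction, both extensions of $S$ by a label for $x$ leave dimension at least $j$. Hence $\ldim(\cH|_S)\ge j+1$.

Every mistake tree of depth $d+1$ has a path $P$ with $\ldim(\cH|_{P_t})\le d-t$ for all $t\le d+1$. Taking $t=d+1-j$ shows that no member of $\cH_j$ realizes $P$. So $\ldim(\cO)\le d$.
\end{proof}

\end{document}
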